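# Sharp bounds for unbiased estimators that couple few levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coupled sum estimator, whose optimal distribution is given by a convex hull, may combine any number of approximation levels along one sample path. The worst-case factor by which the work-normalized variance increases when only $k$ levels per path may be used is studied, in the model where a path is charged the cost of its finest level. This factor is shown to equal $\frac12e^{\pi/\sqrt3}\approx3.067$ for $k=2$, and $1+(9/4+o(1))/k^2$ for large $k$. The lower bounds cover all adaptive and nonlinear estimators that stay unbiased, with locally bounded variance, when the means of the levels are shifted. The upper bounds are obtained from explicit estimators. On a suitable subsequence of levels, the independent sum estimator achieves the optimal factor for $k=2$.

## 1 Introduction

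Many simulation problems ask for the mean of a random variable $Y$ that is accessible only through increasingly costly approximations $Y_0,Y_1,\dots$, called levels. The multilevel Monte Carlo method (MLMC) of Giles (2008) estimates the differences between consecutive levels separately. McLeish (2011) and Rhee and Glynn (2015) remove its bias by randomizing the finest level, and Vihola (2018) gives stratified versions of their estimators. Following Glynn and Whitt (1992), such estimators are compared through their work-normalized variance, that is, expected cost times variance.

Kahalé (2019) characterizes the square-integrability of the coupled sum and independent sum estimators, and optimizes each of them by means of a convex hull. The two estimators use their samples differently. The first reads many levels on a single path. The second, like MLMC, reads two levels on each path. They perform about equally well in Kahalé's numerical example. This raises two questions. How close to the convex hull optimum can the independent sum estimator, or any other two-level method, always be brought? How many levels per path are needed to close the gap?

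Several related comparisons are known. Rhee and Glynn (2015) consider running their estimators on a subsequence of levels, and Haji-Ali et al. (2016) optimize MLMC hierarchies under power-law models. Beatson and Adams (2019) optimize the weights of randomized telescoping sums under special correlation assumptions. Kahalé (2020, 2021) bounds the work-normalized variance of a class of MLMC estimators from below, in terms of randomized dimension reduction and of the truncation dimension. Closest to this note, Schaden and Ullmann (2020, 2021) study best linear unbiased estimators that evaluate a bounded number of models per sample. They call this number the coupling number, and bound the order of the complexity under rate assumptions. These works do not give the worst-case effect of the coupling number.

Let $\kappa_k$ be the worst-case ratio between the best work-normalized variance achievable with $k$ levels per path and that of the optimal coupled sum estimator. Here a path is charged the cost of its finest level, and estimators must stay unbiased, with locally bounded variance, under shifts of the means. Three results are proved.

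1. For every $k\ge2$, the constant $\kappa_k$ is the value of an extremal problem for random exponential sums with $k$ terms. It is approached by estimators that use no information on the correlations between levels.
2. For two levels, $\kappa_2=\frac12e^{\pi/\sqrt3}$. This is also the exact worst-case ratio for the independent sum estimator with optimally selected levels. Without level selection, that ratio is infinite.
3. As $k$ goes to infinity, $k^2(\kappa_k-1)$ converges to $9/4$.

The general bounds are stated in §2. The two-level case is solved in §3, large values of $k$ are treated in §4, and §5 concludes. Proofs are given in the appendices.

## 2 The $k$-level estimators

Write $\|X\|=\sqrt{E(X^2)}$. An *instance* consists of square-integrable random variables $Y,Y_0,Y_1,\dots$ with $\|Y_i-Y\|\to0$, and of costs $0<c_0<c_1<\cdots$ that go to infinity. Set $Y_{-1}=0$ and $c_{-1}=0$.

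The number $c_i$ is the cost of simulating $(Y_0,\dots,Y_i)$. A joint sample of $(Y_i:i\in S)$ is charged $c_{\max S}$, and other operations are free. This is the natural charge when the levels are successive outputs of one computation. In other situations it is an upper bound on the sampling cost.

### 2.1 The coupled sum estimator

Let $A$ be the set of positive nonincreasing sequences $q$ with $q_0=1$ and limit $0$. Given $q\in A$, let $N$ be independent of the levels, with $\Pr(N\ge i)=q_i$. The coupled sum estimator is $\sum_{i=0}^N(Y_i-Y_{i-1})/q_i$. Set
$$
T(q)=\sum_{i\ge0}q_i(c_i-c_{i-1}),\qquad 
V(q)=\mathrm{Var}(Y)+\sum_{i\ge0}\Big(\frac1{q_{i+1}}-\frac1{q_i}\Big)\|Y_i-Y\|^2 .
$$
Its expected cost is $T(q)$. By Kahalé (2019, Theorem 2.1), it is square-integrable exactly when $V(q)$ is finite, and it then has mean $E(Y)$ and variance $V(q)$. The benchmark in this note is
$$
\bar R=\inf_{q\in A}T(q)V(q).
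$$
Kahalé (2019, Theorems 3.1 and 4.1) obtains the optimal $q$ from the lower hull of the points $(0,\mathrm{Var}(Y))$ and $(c_i,\|Y_i-Y\|^2)$, $i\ge0$.

**Definition 2.1.** Consider a randomized algorithm that proceeds in rounds. In each round, depending on the past, it either stops and outputs a number $Z$, or chooses a set $S$ of at most $k$ levels and observes a fresh independent copy of $(Y_i:i\in S)$.

The algorithm is a *$k$-level estimator* if the following holds for every real sequence $(\mu_i)$ that is eventually equal to a constant $\mu_\infty$. When it is run on the levels $Y_i+\theta\mu_i$, with $|\theta|\le1$, it stops almost surely, its output has mean $E(Y)+\theta\mu_\infty$, and the second moment of its output is bounded in $\theta$.

A $k$-level estimator may be tuned to the law of the instance. The shift condition prevents it from simply outputting $E(Y)$.

Let $\tau$ be its total cost. Let $R_k$ be the infimum of $E(\tau)\mathrm{Var}(Z)$ over $k$-level estimators with $E(\tau)<\infty$. For $k\ge2$, define
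$$
\kappa_k=\sup R_k/\bar R,
$$
where the supremum is over all instances with $0<\bar R<\infty$.

### 2.2 The sparse sum estimator

A *rule of order $k$* is a random family $(w_j,t_j)$, $1\le j\le k-1$, with $w_j\in\mathbb R$ and $t_j\ge0$, such that $\sum_jw_jt_j$ is integrable with mean $1$. Its *price* is
$$
\phi=\sup_{\omega\in\mathbb R}E\,|\Phi(\omega)|^2,\qquad\text{where}\quad 
\Phi(\omega)=\sum_{j=1}^{k-1}w_j\big(1-e^{(1/2-\mathrm i\omega)t_j}\big).
$$

Fix $q\in A$ and a real number $y$. For $0<s\le1$, let $n(s)=\max\{i:q_i\ge s\}$ and $H(s)=Y_{n(s)}$. For $s>1$, let $H(s)=y$. Draw the levels, the rule, and a uniform variable $U$ on $(0,1)$ independently. The *sparse sum estimator* is
$$
Z=y+\frac1U\sum_{j=1}^{k-1}w_j\big(H(U)-H(e^{t_j}U)\big).\tag{2.1}
$$
It reads at most $k$ levels of one path. If the measure $\sum_jw_j\delta_{t_j}$ is replaced by $e^{-t}dt$, then (2.1) becomes the coupled sum estimator with $N=n(U)$.

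**Theorem 2.1.** *Suppose that $V(q)$ and the price $\phi$ are finite. Then (2.1) is a $k$-level estimator with expected cost $T(q)$, and*
$$
\mathrm{Var}(Z)\le\phi\,V(q)+(\phi-1)(E(Y)-y)^2 .
$$
*In particular, $\kappa_k\le\phi$.*

Knowledge of $E(Y)$ is not needed to approach this bound. Take $y$ to be the average of $p$ pilot runs, and then average $p^2$ further runs. The result is unbiased. When $T(q)$ is finite, its work-normalized variance is at most $\phi\,T(q)V(q)+O(1/p)$.

### 2.3 The lower bound

A *correlation function* is a real, even, positive definite function $\rho$ on $\mathbb R$ with $\rho(0)=1$. Continuity is not required. Let $X$ denote a centered stationary Gaussian process with covariance $\rho$.

**Theorem 2.2.** *Let $\beta>0$. Suppose that, for some correlation function, all real $w_j$ and all $t_j\ge0$,*
$$
\Big\|\sum_{j=1}^{k-1}w_j\big(X(0)-e^{t_j/2}X(t_j)\big)\Big\|^2\ge\beta\Big(\sum_{j=1}^{k-1}w_jt_j\Big)^2.\tag{2.2}
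$$
*Then $\kappa_k\ge\beta$.*

The instances built in the proof are Gaussian and satisfy $Y_i=Y$ from some index $m$ on. The proof uses one shift only, and that shift is constant from $m$ on. The bound therefore applies as well to MLMC on $Y_0,\dots,Y_m$, and to linear unbiased estimators of $E(Y_m)$ with coupling number $k$.

The two preceding theorems always match.

**Theorem 2.3.** *For $k\ge2$, the constant $\kappa_k$ is the infimum of the prices of the rules of order $k$.*

## 3 Optimal rule: the two-level case

### 3.1 The sharp constant

Let $a=\pi/\sqrt3$ and $b=a/2$. Define the positive measure
$$
g(dx)=\delta_{-b}(dx)+\delta_b(dx)+\frac4{\sqrt3}\cos\Big(\frac x{\sqrt3}\Big)\mathbf 1\{|x|<b\}\,dx .
$$
Appendix D shows that $\frac19(x-x')^2e^{-|x-x'|}g(dx)g(dx')$ is a probability measure. Draw $(\xi,\xi')$ from it, and set
$$
t_1=2|\xi-\xi'|,\qquad w_1=1/t_1.\tag{3.1}
$$

**Theorem 3.1.** *The constant $\kappa_2$ equals $\frac12e^{\pi/\sqrt3}$, and the rule (3.1) has price $\kappa_2$.*

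### 3.2 The independent sum estimator

The independent sum estimator is $\sum_{i=0}^N\tilde\Delta_i/q_i$. The $\tilde\Delta_i$ are independent of each other and of $N$, and $\tilde\Delta_i$ is distributed as $Y_i-Y_{i-1}$. The expected cost is $\sum_iq_ic_i$. By Kahalé (2019, Theorem 2.2), the estimator is square-integrable exactly when
$$
\sum_{i\ge0}\Big(\frac{\mathrm{Var}(Y_i-Y_{i-1})}{q_i}+\Big(\frac1{q_{i+1}}-\frac1{q_i}\Big)(E(Y_i-Y))^2\Big)\tag{3.2}
$$
is finite. It is then unbiased with variance (3.2).

Optimizing $q$ alone may leave this estimator infinitely worse than the coupled sum estimator.

**Example 3.1.** Let $c_i=i+1$ and $Y_i=Y+G_i/(i+1)$, where $Y,G_0,G_1,\dots$ are independent standard Gaussian variables. The choice $q_i=(i+1)^{-3/2}$ shows that $\bar R$ is finite. By the Cauchy–Schwarz inequality, for every $q$, the work-normalized variance of the independent sum estimator is at least
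$$
\Big(\sum_i\sqrt{c_i\mathrm{Var}(Y_i-Y_{i-1})}\Big)^2=\infty .
$$

Let $\tilde R$ be the infimum of the work-normalized variance of the independent sum estimator, over all $q\in A$ and all infinite subsequences of levels.

**Theorem 3.2.** *Every instance satisfies $\tilde R\le\frac12e^{\pi/\sqrt3}\,\bar R$, and the constant cannot be lowered.*

Thus level selection alone brings the independent sum estimator to the best ratio that any two-level estimator can guarantee.

## 4 Optimal rule: the many-level case

**Theorem 4.1.** *As $k$ goes to infinity,*
$$
\kappa_k=1+\frac{9}{4k^2}+o\Big(\frac1{k^2}\Big).
$$

Hence $(3/2+o(1))\,\epsilon^{-1/2}$ levels per path are necessary and sufficient to guarantee a ratio of $1+\epsilon$.

The rule behind the upper bound starts from a randomized quadrature of $e^{-t}dt$. That quadrature adds a variance of order $1/k$ to $\Phi(\omega)$ at high frequencies. One further random node, with a signed weight, offsets this term and leaves an excess of order $1/k^2$.

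## 5 Conclusion

When a path is charged the cost of its finest level, the optimal coupled sum estimator can be matched within a factor $\frac12e^{\pi/\sqrt3}$ with two levels per path, and within $1+(9/4+o(1))/k^2$ with $k$ levels. No estimator in the sense of Definition 2.1 guarantees more. These are worst-case statements, and $R_k$ may be smaller than $\bar R$ on a given instance. Closed forms for $\kappa_3,\kappa_4,\dots$ remain open. So do the sharp constants when the costs of the levels read on a path are added.

## A Proof of Theorem 2.1

The finest level read is $n(U)$, and $\Pr(n(U)\ge i)=q_i$. The expected cost is therefore $\int_0^1c_{n(s)}\,ds=T(q)$.

Let $F(u)=e^{-u/2}(H(e^u)-Y)$. Since $n(s)=i$ on $(q_{i+1},q_i]$,
$$
\int_{\mathbb R}\|F(u)\|^2du=\int_0^\infty\|H(s)-Y\|^2\frac{ds}{s^2}=V(q)+(E(Y)-y)^2.\tag{A.1}
$$
Thus $F\in L^2(\mathbb R)$ almost surely. Let $\hat F$ be its Fourier transform. The difference $H(s)-H(e^ts)$ vanishes for $s>1$. Substituting $s=e^u$, and then using Plancherel's theorem and independence, gives
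$$
\|Z-y\|^2=E\int_{\mathbb R}\Big(\sum_jw_j\big(F(u)-e^{t_j/2}F(u+t_j)\big)\Big)^2du
=\frac1{2\pi}\int_{\mathbb R}E|\Phi(\omega)|^2\,E|\hat F(\omega)|^2\,d\omega .
$$
Hence
$$
\|Z-y\|^2\le\phi\,\big(V(q)+(E(Y)-y)^2\big).\tag{A.2}
$$

The function $f(s)=E(H(s))$ equals $y$ for $s>1$ and tends to $E(Y)$ at $0$. So, for $t\ge0$,
$$
\lim_{\epsilon\to0}\int_\epsilon^1\big(f(s)-f(e^ts)\big)\frac{ds}s=\lim_{\epsilon\to0}\int_\epsilon^{e^t\epsilon}f(s)\frac{ds}s-ty=t\,(E(Y)-y).
$$
As $Z$ is integrable, conditioning on the rule yields
$$
E(Z)=y+(E(Y)-y)\,E\Big(\sum_jw_jt_j\Big)=E(Y).
$$
The variance bound now follows from (A.2).

A shift as in Definition 2.1 changes finitely many terms of $V(q)$. Applying the above to the shifted levels shows that $Z$ is a $k$-level estimator. Taking $y=E(Y)$ and minimizing over $q$ gives $R_k\le\phi\bar R$. ∎

## B Proof of Theorem 2.2

**The instance.** Let $L$ be a positive integer and $m=L^2$. Let $G$ be a centered Gaussian variable with variance $\sqrt L$, independent of $X$. Set $\varepsilon(u)=e^{-u/2}X(-u)$ and
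$$
c_i=e^{i/L},\qquad u_i=\min(i,m)/L,\qquad Y_i=G+\varepsilon(u_i),\qquad Y=Y_m .
$$

Take $q_i=e^{-u_i}$ for $i\le m$, and choose the other $q_i$ so that they add at most $1$ to $T(q)$. Then $T(q)\le2+m(1-e^{-1/L})\le L+2$. Since $\|Y_i-Y\|\le e^{-u_i/2}+e^{-L/2}$, Minkowski's inequality gives
$$
V(q)\le\sqrt L+1+\Big(\sqrt{m(e^{1/L}-1)}+1\Big)^2=L+O(\sqrt L).
$$
Hence $0<\mathrm{Var}(Y)\le\bar R\le(1+o(1))L^2$.

**The information in one round.** Let $|S|\le k$ and $j=\max S$. For real numbers $\alpha_i$, $i\in S$, set
$$
D=\sum_{i\in S}\alpha_iY_i,\qquad s=\sum_{i\in S}\alpha_i,\qquad D'=\sum_{i\in S}\alpha_i\big(\varepsilon(u_i)-\varepsilon(u_j)\big).
$$
Then $\|D\|^2=s^2\sqrt L+\|s\,\varepsilon(u_j)+D'\|^2$. So $|s|\le L^{-1/4}\|D\|$ and $\|D'\|\le(1+L^{-1/4})\|D\|$. By stationarity and (2.2),
$$
e^{u_j}\|D'\|^2\ge\beta\Big(\sum_{i\in S}\alpha_i(u_j-u_i)\Big)^2.
$$
As $u_j\le e^{u_j/2}\le\sqrt{c_j}$, it follows that
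$$
\Big|\sum_{i\in S}\alpha_iu_i\Big|\le\lambda\sqrt{c_j}\,\|D\|,\qquad\text{where }\lambda=L^{-1/4}+(1+L^{-1/4})\beta^{-1/2}.
$$

By the Riesz representation theorem, there is a linear combination $\xi_S$ of $(Y_i:i\in S)$ with $E(\xi_SY_i)=u_i$ for $i\in S$, and with $I_S:=\|\xi_S\|^2\le\lambda^2c_j$. The levels are centered and Gaussian. Therefore the law of $(Y_i+\theta u_i:i\in S)$ has density $\exp(\theta\xi_S-\theta^2I_S/2)$ with respect to the unshifted law.

**The information inequality.** This step is a version of the sequential Cramér–Rao bound of Wolfowitz (1947). It is proved here under the conditions of Definition 2.1.

Consider a $k$-level estimator with $E(\tau)<\infty$, and the shift $\mu_i=u_i$, for which $\mu_\infty=L$. Let $M$ and $I$ be the sums of the $\xi_S$ and of the $I_S$ over all rounds. Then $I\le\lambda^2\tau$, so $M$ is the limit of a martingale bounded in $L^2$. Hence $E(M)=0$ and $E(M^2)=E(I)$.

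The algorithm stops almost surely under each shift. The likelihood ratio of the whole run is thus $\Lambda_\theta=\exp(\theta M-\theta^2I/2)$, and $E(\Lambda_\theta)=1$.

Let $\theta$ go to $0$ along a sequence. Then $B_\theta=(\sqrt{\Lambda_\theta}-1)/\theta$ converges almost surely to $M/2$. Moreover,
$$
B_\theta^2\le(\Lambda_\theta-1-\ln\Lambda_\theta)/\theta^2 .
$$
The right-hand side converges almost surely to $M^2/2$ and has mean $E(I)/2=E(M^2)/2$. By Scheffé's lemma it converges in $L^1$. So the $B_\theta^2$ are uniformly integrable, and $B_\theta\to M/2$ in $L^2$.

By Definition 2.1, $Z(\sqrt{\Lambda_\theta}+1)$ is bounded in $L^2$. It converges to $2Z$ almost surely, and hence weakly. Unbiasedness gives
$$
L=\frac{E(Z(\Lambda_\theta-1))}{\theta}=E\big(B_\theta\,Z(\sqrt{\Lambda_\theta}+1)\big)\longrightarrow E(MZ).
$$
Consequently $L^2\le E(M^2)\mathrm{Var}(Z)\le\lambda^2E(\tau)\mathrm{Var}(Z)$. Thus $R_k\ge L^2/\lambda^2=(\beta-o(1))L^2$. Letting $L$ go to infinity proves the theorem. ∎

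## C Proof of Theorem 2.3

Let $\phi_k$ be the infimum of the prices. Theorem 2.1 gives $\kappa_k\le\phi_k$.

The converse uses the following case of the minimax theorem of Fan (1953). Let $\mathcal P$ be a compact convex set and $\Pi$ a convex set. If $J:\mathcal P\times\Pi\to\mathbb R$ is affine in each variable and continuous in the first, then $\max_{\mathcal P}\inf_\Pi J=\inf_\Pi\max_{\mathcal P}J$.

Let $\mathcal P$ be the set of correlation functions. It is a closed convex subset of $[-1,1]^{\mathbb R}$, and so is compact for pointwise convergence. Let $\Pi$ be the set of finitely supported distributions of $(w_j,t_j)_{j<k}$ with $t_j\ge0$ and $\sum_jw_jt_j=1$. Let $J(\rho,\pi)$ be the $\pi$-average of the left-hand side of (2.2). It is a linear function of finitely many values of $\rho$.

When $\rho(t)=\cos\omega t$, we have $J(\rho,\pi)=E_\pi|\Phi(\omega)|^2$. Hence $\max_\rho J(\rho,\pi)\ge\phi_k$ for each $\pi$. By the minimax theorem, some $\rho$ satisfies $J(\rho,\pi)\ge\phi_k$ for all $\pi$. Taking point masses for $\pi$ and using homogeneity gives (2.2) with $\beta=\phi_k$. Theorem 2.2 then yields $\kappa_k\ge\phi_k$. ∎

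## D Proof of Theorem 3.1

The proof pairs an autocorrelated measure with a positive definite function, in the spirit of the linear programming method of Delsarte (1973). The spectrum of that function is a level set of a phase, as in the quadrature formulas of de Branges (1968).

**Proposition D.1.** *The measure $g$ satisfies*
$$
\iint(x-x')^2e^{-|x-x'|}g(dx)g(dx')=9,\qquad\iint\cosh(x-x')\,g(dx)g(dx')=9e^a .
$$

*Proof.* Let $\nu=1/\sqrt3$, so that $\nu b=\pi/6$. Then $4\nu\cos\nu b=2$ and $4\nu^2\sin\nu b=2/3$. Direct integration gives
$$
\int\cosh x\,g(dx)=2\cosh b+\tfrac32\big(2\sinh b+\tfrac23\cosh b\big)=3e^b .
$$
As $g$ is even, the second identity follows.

For $|x|\le b$ and $s>0$,
$$
\int_{-b}^be^{-s|x-x'|}\cos\nu x'\,dx'=\frac{2s\cos\nu x-2e^{-sb}(s\cos\nu b-\nu\sin\nu b)\cosh sx}{s^2+1/3}.
$$
Multiplying by $4\nu$ and adding the contribution $2e^{-sb}\cosh sx$ of the atoms yields
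$$
\int e^{-s|x-x'|}g(dx')=\frac{8\nu s\cos\nu x+2(s-1)^2e^{-sb}\cosh sx}{s^2+1/3}.
$$
Differentiate twice at $s=1$. The second derivative of $s/(s^2+1/3)$ vanishes there, so
$$
\int(x-x')^2e^{-|x-x'|}g(dx')=3e^{-b}\cosh x .
$$
Integrating against $g(dx)$ gives the first identity. ∎

**Proposition D.2.** *There is a correlation function $r$ such that $r(x)\le\cosh x-e^ax^2e^{-x}$ for all $x\ge0$.*

*Proof.* Set
$$
\Theta(\omega)=b\omega+2\arctan\omega,\qquad W(\omega)=4e^a\,\frac{3\omega^2-1}{(1+\omega^2)^3}.
$$
The function $\Theta$ is odd, and $b\le\Theta'\le b+2$. Define $\omega_n$ by $\Theta(\omega_n)=(n+\frac12)\pi$. Then $\omega_0=1/\sqrt3$, so $W(\omega_n)\ge0$ for $n\ge0$. The function
$$
r(x)=\sum_{n\ge0}\frac{W(\omega_n)}{\Theta'(\omega_n)}\cos\omega_nx
$$
is therefore positive definite.

Fix $x\in[0,2a]$. Define $f$ by $f(\Theta(\omega))=W(\omega)e^{\mathrm i\omega x}/(2\Theta'(\omega))$. Since $f(\theta)=O(\theta^{-4})$, the function $p(\theta)=\sum_{n\in\mathbb Z}f(\theta+n\pi)$ is continuous and $\pi$-periodic. Also $p(\pi/2)=r(x)$.

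With $z=\mathrm i\omega$, we have $e^{-2\mathrm i\Theta(\omega)}=e^{-az}(z-1)^2/(z+1)^2$. The Fourier coefficients of $p$ are thus
$$
p_l=\frac1\pi\int_0^\pi p(\theta)e^{-2\mathrm il\theta}d\theta=\frac1{2\pi\mathrm i}\int_{-\mathrm i\infty}^{\mathrm i\infty}F_l(z)\,e^{z(x-la)}\,dz,
$$
where
$$
F_l(z)=4e^a(3z^2+1)(z-1)^{2l-3}(z+1)^{-2l-3}=O(|z|^{-4}).
$$
They are computed by residues.

- For $l\ge2$, close the contour to the right. For $l\le-2$, close it to the left. No pole is enclosed, so $p_l=0$.
- For $l=-1$, close it to the left. The simple pole at $-1$ gives $p_{-1}=-e^{-x}/2$.
- For $l=0$, we have $F_0(z)=2e^a\big((z-1)^{-3}-(z+1)^{-3}\big)$. Closing to the left gives $p_0=-e^ax^2e^{-x}$.
- For $l=1$, move the contour to $\mathrm{Re}\,z=2$, across the simple pole at $1$. This gives $p_1=-e^x/2+\psi(x-a)$, where $\psi$ is the inverse Laplace transform of $F_1$. It vanishes on $(-\infty,0]$.

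Furthermore,
$$
F_1(z)=4e^a\Big(\frac3{(z+1)^4}+\frac4{(z-1)(z+1)^5}\Big).
$$
Each term is the Laplace transform of a positive multiple of a convolution of exponentials, so $\psi\ge0$.

Being continuous, $p$ equals its finite Fourier series. Hence
$$
r(x)=p_0-p_1-p_{-1}=\cosh x-e^ax^2e^{-x}-\psi(x-a),\qquad0\le x\le2a .
$$
This shows that $r(0)=1$ and proves the inequality on $[0,2a]$.

For $x\ge2a$, use $x^2e^{-x}<1$ and $e^a>6$ to get
$$
\cosh x-e^ax^2e^{-x}\ge e^{2a}/2-e^a>1\ge r(x).\qquad∎
$$

We now prove Theorem 3.1. For the rule (3.1), with $x=t_1/2$,
$$
|\Phi(\omega)|^2=\frac{\cosh x-\cos2\omega x}{2x^2e^{-x}} .
$$
By Proposition D.1,
$$
E|\Phi(\omega)|^2=\frac1{18}\Big(9e^a-\Big|\int e^{2\mathrm i\omega x}g(dx)\Big|^2\Big)\le\frac{e^a}2 .
$$
So the price $\phi$ of this rule satisfies $\kappa_2\le\phi\le e^a/2$, by Theorem 2.1.

Conversely, take $\rho(t)=r(t/2)$. For $t=2x\ge0$, Proposition D.2 gives
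$$
\|X(0)-e^{t/2}X(t)\|^2=2e^x(\cosh x-r(x))\ge2e^ax^2=\frac{e^a}2\,t^2 .
$$
Theorem 2.2 then yields $\kappa_2\ge e^a/2$. ∎

## E Proof of Theorem 3.2

A shift changes finitely many terms of (3.2). So a square-integrable independent sum estimator is a two-level estimator, and $R_2\le\tilde R$. By Theorem 3.1, the constant cannot be lowered.

The upper bound uses a randomly shifted geometric grid, a familiar device in approximation algorithms (e.g. Goemans and Kleinberg 1998). Fix $q\in A$ with $T(q)$ and $V(q)$ finite, and define $H$ as in §2.2 with $y=0$. For $h>0$, set
$$
Q(h)=\int_0^1\mathrm{Var}\big(H(s)-H(e^hs)\big)\frac{ds}{s^2},\qquad V'=\int_0^1\big(E(H(s)-Y)\big)^2\frac{ds}{s^2}.
$$
Both are finite by (A.1).

Let $s_l=e^{-(l+U)h}$ for $l\ge-1$, where $U$ is uniform on $(0,1)$. For a fixed value of $U$, consider the independent sum estimator for the sequence $(H(s_l):l\ge0)$, with tail probabilities $s_l/s_0$. Repeated levels give zero terms. Once these are deleted, it is an independent sum estimator on a subsequence of levels.

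By (3.2), its work-normalized variance is at most $T_UV_U$, where
$$
T_U=\sum_{l\ge0}s_lc_{n(s_l)},\qquad 
V_U=\sum_{l\ge0}\frac{\mathrm{Var}(H(s_l)-H(s_{l-1}))+(e^h-1)(E(H(s_l)-Y))^2}{s_l}.
$$
The moments in $V_U$ are taken with $U$ fixed.

For $f\ge0$, the average over $U$ of $\sum_{l\ge0}f(s_l)$ is $h^{-1}\int_0^1f(s)\,ds/s$. By the Cauchy–Schwarz inequality,
$$
\tilde R\le\big(E\sqrt{T_UV_U}\big)^2\le E(T_U)E(V_U)=T(q)\,\frac{Q(h)+(e^h-1)V'}{h^2}.\tag{E.1}
$$

Now let $h$ be distributed as $t_1$ in (3.1). Applying (A.2) to the centered levels $Y_i-E(Y_i)$ gives
$$
E\big(Q(h)/h^2\big)\le\kappa_2\,(V(q)-V').
$$
If $\omega$ has the Cauchy distribution with scale $1/2$, then $\cos\omega h$ has mean $e^{-h/2}$ for fixed $h$. Averaging the inequality $E|\Phi(\omega)|^2\le\kappa_2$ over such $\omega$ gives
$$
E\big((e^h-1)/h^2\big)\le\kappa_2 .
$$
Averaging (E.1) over $h$ therefore yields $\tilde R\le\kappa_2T(q)V(q)$. Minimizing over $q$ completes the proof. ∎

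## F Proof of Theorem 4.1

The constant $9/4$ comes from the cube-root law of optimal quantization (Panter and Dite 1951). The quadrature below uses subtractive dithering (Schuchman 1964).

### F.1 The lower bound

Take $\rho(t)=e^{-|t|/2}$. The process $e^{t/2}X(t)$ then has independent increments and variance $e^t$.

Let $s_1<\dots<s_p$ be the distinct positive values among the $t_j$, so that $p\le k-1$. Set $s_0=0$, $h_l=s_l-s_{l-1}$ and $W_l=\sum_{j:t_j\ge s_l}w_j$. The left-hand side of (2.2) equals $\sum_lW_l^2(e^{s_l}-e^{s_{l-1}})$, and $\sum_jw_jt_j=\sum_lW_lh_l$. By the Cauchy–Schwarz inequality, $(\sum_jw_jt_j)^2$ is at most $1-d$ times that left-hand side, where
$$
d=1-\sum_{l=1}^p\frac{h_l^2}{e^{s_l}-e^{s_{l-1}}}.
$$

Let $y_l=e^{-s_l/3}$ for $l\le p$, and set $y_{p+1}=0$ and $h_{p+1}=\infty$. Writing $1=\sum_l(y_{l-1}^3-y_l^3)$ gives
$$
d=\sum_{l=1}^{p+1}\gamma(h_l)(y_{l-1}-y_l)^3,\qquad 
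\gamma(h)=\frac{1-e^{-h}}{(1-e^{-h/3})^3}\Big(1-\frac{h^2}{4\sinh^2(h/2)}\Big).
$$
The function $\gamma$ extends to a positive continuous function on $[0,\infty]$, with $\gamma(0)=9/4$ and $\gamma(\infty)=1$.

Fix $\epsilon\in(0,1)$, and choose $h^*>0$ such that $\gamma\ge9/4-\epsilon$ on $[0,h^*]$. The intervals $[y_l,y_{l-1}]$ with $y_{l-1}\ge\epsilon$ number at most $k$ and have total length at least $1-\epsilon$.

If one of them has $h_l>h^*$, then $d\ge\epsilon^3(1-e^{-h^*/3})^3\min\gamma$, a positive constant independent of $k$. Otherwise Hölder's inequality gives
$$
d\ge d_k:=(9/4-\epsilon)(1-\epsilon)^3/k^2 .
$$
So, for large $k$, (2.2) holds with $\beta=1/(1-d_k)\ge1+d_k$. By Theorem 2.2, $\liminf k^2(\kappa_k-1)\ge9/4$.

### F.2 The upper bound

Let $z=-\frac12+\mathrm i\omega$ and $f_\omega(t)=1-e^{-zt}$. For a signed measure $\nu$, write $\Phi_\nu=\int f_\omega\,d\nu$. A rule is identified with the random measure $\sum_jw_j\delta_{t_j}$. The measure $e^{-t}dt$ on $[0,\infty)$ has first moment $1$ and gives $\Phi_*=z/(1+z)$, which has modulus $1$.

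Fix $\epsilon\in(0,1)$ and an integer $M\ge1$, and let $n$ be large. The constants in $O(\cdot)$ may depend on $\epsilon$ and $M$, but not on $n$ or $\omega$. Set
$$
\chi=\min(1,\omega^2/n^2),\qquad\mathcal E=n^{-3/2}(\chi+1/n)\ln n .
$$

**Step 1: a quadrature on $[0,1]$.** With $\zeta$ uniform on $(0,1)$, let
$$
K=\frac1M\sum_{l=0}^{M-1}\delta_{(l+\zeta)/M}+\frac{\zeta-1/2}M\,(\delta_0-\delta_1).
$$
Let $D$ be $K$ minus Lebesgue measure on $[0,1]$. Then $E(D)=0$, the total mass of $D$ is $0$, and its total variation is at most $3$. For $0\le s<1$,
$$
D([0,s])=\big(\tfrac12-\{Ms-\zeta\}\big)/M,
$$
where $\{\cdot\}$ denotes the fractional part.

Let $\hat D(\xi)=\int e^{-\mathrm i\xi s}D(ds)$. The expected image of $D\otimes D$ under $(s,s')\mapsto s-s'$ is a symmetric signed measure of mass $0$. Let $\sigma$ be its restriction to $(0,1]$. Since $\iint|s-s'|\,D(ds)D(ds')=-2\int_0^1D([0,s])^2ds$,
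$$
E|\hat D(\xi)|^2=-2\int(1-\cos\xi s)\,\sigma(ds),\qquad\int s\,\sigma(ds)=-\frac1{12M^2}.\tag{F.1}
$$

**Step 2: a quadrature of $e^{-t}dt$.** Let $x_j=3\ln(n/j)$ for $1\le j\le n$, and $\ell_j=x_{j-1}-x_j$ for $j\ge2$. Set $S_p=\sum_{j=2}^n\ell_j^pe^{-x_j}$. As $\ell_j=3/j+O(j^{-2})$ and $e^{-x_j}=(j/n)^3$,
$$
S_2=O(n^{-1}),\qquad S_3=(27+o(1))n^{-2},\qquad S_4=O(n^{-3}\ln n).
$$

For $2\le j\le n$, map an independent copy of $K$ to $[x_j,x_{j-1}]$ by $s\mapsto x_j+\ell_js$, and multiply it by $\ell_je^{-t}$. Add one atom of weight $2e^{-x_1-\Xi/2}$ at $x_1+\Xi$, where $\Xi$ is an independent exponential variable with mean $2$. The sum $\nu_0$ of these measures has mean $e^{-t}dt$ and at most $n(M+1)$ atoms.

The last atom contributes at most $4n^{-3/2}$ in modulus to $\Phi_{\nu_0}$. With $D_j$ the corresponding copy of $D$, block $j$ contributes to $\Phi_{\nu_0}-\Phi_*$ the centered term
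$$
\ell_j\int\big(e^{-x_j-\ell_js}-e^{-(1/2+\mathrm i\omega)(x_j+\ell_js)}\big)D_j(ds)
=-\ell_je^{-(1/2+\mathrm i\omega)x_j}\big(\hat D_j(\omega\ell_j)+O(\ell_j)\big).
$$
By independence,
$$
E|\Phi_{\nu_0}|^2\le1+(1+\epsilon)v(\omega)+O(\mathcal E),\qquad 
v(\omega)=\sum_{j=2}^n\ell_j^2e^{-x_j}E|\hat D(\omega\ell_j)|^2.\tag{F.2}
$$

**Step 3: the correcting node.** Let $\sigma_j$ be the image of $\sigma$ under $s\mapsto\ell_js$. Define the signed measure
$$
\eta=(1+\epsilon)\sum_{j=2}^n\ell_j^2e^{-x_j}\sigma_j-\epsilon\,\mathbf 1\{0\le t\le1/n\}\,dt .
$$
It is supported in $[0,3]$. Its total variation $\bar\eta$ is $O(1/n)$, and $\int t^2d|\eta|=O(n^{-3}\ln n)$. Hence
$$
\int\min(1,\omega^2t^2)\,d|\eta|=O(\chi\,n^{-1}\ln n).\tag{F.3}
$$
By (F.1) and the inequality $1-(\sin x)/x\ge\min(1,x^2)/8$,
$$
2\int(1-\cos\omega t)\,d\eta\le-(1+\epsilon)v(\omega)-\frac{\epsilon\chi}{4n},\qquad
\theta:=-\int t\,d\eta=\frac{(1+\epsilon)S_3}{12M^2}+\frac\epsilon{2n^2}.\tag{F.4}
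$$

Independently of $\nu_0$, draw a point from $|\eta|/\bar\eta$. Let $\nu_1$ be an atom at that point, with weight $\pm\bar\eta$ according to the sign of $d\eta/d|\eta|$. Then $E(\nu_1)=\eta$. On $[0,3]$ we have $|f_\omega(t)|^2=O(t^2+\min(1,\omega^2t^2))$. So, by (F.3),
$$
E|\Phi_{\nu_1}|^2=\bar\eta\int|f_\omega|^2d|\eta|=O(\mathcal E).\tag{F.5}
$$

It remains to bound the cross term. As $\overline{\Phi_*}=1+1/z$ and $f_\omega(t)/z=\int_0^te^{-zs}ds$, for $0\le t\le3$,
$$
\begin{aligned}
\mathrm{Re}\big(\overline{\Phi_*}f_\omega(t)\big)&=1-e^{t/2}\cos\omega t+\int_0^te^{s/2}\cos\omega s\,ds\\
&=1-\cos\omega t+\frac t2+O\big(t^2+t\min(1,\omega^2t^2)\big).
\end{aligned}
$$
Also $t\min(1,\omega^2t^2)\le n^{1/2}t^2+n^{-1/2}\min(1,\omega^2t^2)$. By (F.3), the remainder therefore integrates to $O(\mathcal E)$ against $|\eta|$. By (F.4),
$$
2\,\mathrm{Re}\big(\overline{\Phi_*}\Phi_\eta\big)\le-(1+\epsilon)v(\omega)-\frac{\epsilon\chi}{4n}-\theta+O(\mathcal E).\tag{F.6}
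$$

**Step 4: the price.** Since $\nu_0$ and $\nu_1$ are independent, adding (F.2), (F.5) and (F.6) gives
$$
E|\Phi_{\nu_0+\nu_1}|^2\le1-\theta-\frac{\epsilon\chi}{4n}+O(\mathcal E)\le1-\theta+O(n^{-5/2}\ln n)
$$
for large $n$, uniformly in $\omega$.

The expected first moment of $\nu_0+\nu_1$ is $1-\theta$. Thus $(\nu_0+\nu_1)/(1-\theta)$ is a rule with at most $n(M+1)+1$ atoms and price at most $1+\theta+o(n^{-2})$.

Take $n=\lfloor(k-2)/(M+1)\rfloor$. Theorem 2.1 and (F.4) give
$$
\limsup_{k\to\infty}k^2(\kappa_k-1)\le(M+1)^2\Big(\frac{9(1+\epsilon)}{4M^2}+\frac\epsilon2\Big).
$$
Letting $\epsilon$ go to $0$, and then $M$ go to infinity, completes the proof. ∎
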